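# How Hidden Must the Hidden State Be? The Regret Exponent of Quantized Online Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized online multi-kernel learning relies on shared random features, and its guarantees reach the kernel spaces themselves only if the data do not react to this randomness. This letter determines the price of such a reaction. Suppose that each link carries $b$ bits per round on average, and that the environment learns $\ell$ bits per round on average about the state of the network. For one data source on any graph with edge connectivity $k$, we prove that the best dimension-free regret over $T$ rounds is

$$T^{\,1-\frac1\pi\arctan\sqrt{kb/\ell}\,+\,o(1)}.$$

When every node receives data, the lower bound still holds, and it is attained with $O(\log J)$ times the bit rate, where $J$ is the number of nodes. Thus, any positive leakage rules out $\sqrt T$ regret, while any positive rate allows sub-linear regret.

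## I. Introduction

Sensor networks often act on what they learn, and their transmissions can be overheard. In both cases, future measurements may depend on the internal state of the learning algorithm. This matters when the algorithm uses randomness to fit a large model through a narrow link.

Distributed Online Multi-Kernel Learning (OMKL) has been studied with quantization on complete graphs [2], and without quantization on general graphs [3]. Ortega and Jafarkhani [1] handle both restrictions by gossiping a quantized hidden state, following [4]. Their regret is $O(\sqrt T)$ against the best model built from $D$ random features.

Competing with the Reproducing Kernel Hilbert Space (RKHS) itself adds a term of order $T/\sqrt D$ [5]. The optimal compressed learner in $D$ dimensions [6] has regret of order $\sqrt{TD/b}$ up to logarithms, so balancing the two terms gives $T^{3/4}$ at a constant rate. Even this calculation assumes that the data are independent of the features. The lower bounds discussed in [6], [7] do not settle the question, because they concern learners that output a parameter vector, whereas a kernel learner may output any function. Dimension-free communication is obtained in [8] for independent samples.

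This letter finds the best possible regret exponent when the data may depend on the network's randomness at a limited rate. To our knowledge, neither the upper nor the lower bound was known. In [1], a transmitter sends differences and a receiver sums them. Our algorithm has both sides apply a *fractional* sum, whose order is set by the ratio $b/\ell$. Our lower bound covers all interactive, nonlinear and randomized algorithms.

Several ingredients come from other areas. The vulnerability of linear sketches to adaptive inputs is shown in [9], and union bounds over short transcripts are standard in adaptive data analysis [10]. Splitting a running sum into two sums of order $1/2$ is used for private counting [11]. Lemma 1 is an instance of the Helson–Szegő argument on the angle between past and future [12]. Turning entropy into a Brownian drift, on which linear algebra can be done, is a method of Föllmer and Lehec [13].

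## II. Problem formulation

Consider a connected undirected graph with $J\ge2$ nodes and edge connectivity $k$, the least number of edges whose removal disconnects it. Kernels $\kappa_1,\dots,\kappa_P$ on $\mathbb R^d$ are given, and $\mathcal B$ is the union of the unit balls of their RKHSs. The nodes share initial random coins $\omega_0$. Round $t=1,\dots,T$ proceeds as follows.

1. Node $i$ holds a model $f_t^i:\mathbb R^d\to\mathbb R$, which may depend in any measurable way on its past samples, its received messages and the coins.
2. The environment gives each node $j$ a sample $(x_t^j,y_t^j)$, or no sample.
3. Fresh shared coins $\omega_t$ are drawn, and each node sends a binary string to each neighbor.

An algorithm has **rate** $b$ if every directed link carries at most $bT$ bits in total, for all data and coins.

The environment knows the algorithm and has its own private randomness. Before choosing the samples of round $t$, it may ask arbitrary yes/no questions about $\omega_0,\dots,\omega_{t-1}$. It has **leakage** $\ell$ if it asks at most $\ell T$ questions in total. Since it knows the past data, these questions can concern any message, hidden state or current model. For example, reacting to one binary decision per round is a leakage of $\ell=1$.

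For a cost function $\mathcal C$, the regret of Node $i$ is

$$R_i=\sum_{t,j}\mathcal C\big(f_t^i(x_t^j),y_t^j\big)-\inf_{f\in\mathcal B}\sum_{t,j}\mathcal C\big(f(x_t^j),y_t^j\big).\tag{1}$$

As in [6], each model is scored on the data of the whole network. In [1], each model is scored on its own node's data, which by itself requires no communication [5]. The two scores coincide when the nodes agree on a model. The constraint $f\in\mathcal B$ replaces the regularizer of [1].

Throughout, the graph, $P$ and $b,\ell>0$ are fixed, and $T\to\infty$. Constants may depend on these quantities and on the parameter $\beta$ below. They never depend on $d$, the kernels or the environment.

We also need fractional sums. Write $(1-z)^{-\beta}=\sum_{l\ge0}c_l^\beta z^l$. For a sequence $g$ indexed by $\mathbb Z$, define

$$(\mathsf I^\beta g)_n=\sum_{l\ge0}c_l^\beta g_{n-l},\qquad(\mathsf I_*^\beta g)_n=\sum_{l\ge0}c_l^\beta g_{n+l}.$$

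Then $\mathsf I^1$ is the running sum, and $\mathsf I^\beta\mathsf I^{\beta'}=\mathsf I^{\beta+\beta'}$ on sequences that vanish for $n\le0$. For $0<\beta<1$, we have $0<c_l^\beta\le1$ and $c_l^\beta=\Theta((l+1)^{\beta-1})$. For $|\beta|<1/2$, the sequence $c^\beta$ is square-summable. Norms of sequences are $\ell_2$ norms.

## III. Algorithm and Regret Analysis

Let $\kappa=\frac1P\sum_p\kappa_p$. In this section, norms of functions refer to the RKHS of $\kappa$, in which $\|f\|\le\sqrt P$ for $f\in\mathcal B$. Put

$$k'=\begin{cases}k&\text{if only one node, known in advance, receives samples},\\ k/(8\ln(16J))&\text{otherwise}.\end{cases}$$

Choose $\beta\in(0,1/2)$ and $\mu$ such that $\ell\tan^2(\pi\beta)<\mu<k'b$. Time is divided into $N$ blocks of $\tau$ rounds, with

$$\tau=\lceil\ln^5T\rceil,\qquad N=\lceil T/\tau\rceil,\qquad\mathcal E=N\ln T,\qquad\sigma^2=\frac{\mathcal E}{2\mu T\ln2}.\tag{2}$$

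In Algorithm 1, the local state $\theta_n^j$ is a fractional sum of gradients. The network quantizes the total of the local states, and the common hidden state $h_n$ is a fractional sum of the quantized values. The rule for discarding gradients comes from [14], and the scale $a_n$ follows the idea of Blackwell's approachability [15]. Symbols without the superscript $j$ denote sums over the nodes.

> **Algorithm 1: Fractional hidden state OMKL at Node $j$**
>
> Set $a_0=a_1=1$. For blocks $n=1,\dots,N$:
>
> 1. Form $h_n=\sum_{l=1}^{n-2}c^\beta_{n-l}\,q_l$ and $z_n=-h_n/a_{n-1}$. Throughout the block, use the model $f_n$ obtained by clipping $z_n$ to $[-1,1]$.
> 2. For each local sample $(x,y)$, take a subgradient $r$ of $\mathcal C(\cdot,y)$ at $f_n(x)$. Replace $r$ by $0$ if $r\,(z_n(x)-f_n(x))<0$.
> 3. Summing over these samples, set $g_n^j=\frac1{J\tau}\sum r\,\kappa(\cdot,x)$ and $o_n^j=\frac1{J\tau}\sum r f_n(x)$. Set $\theta_n^j=(\mathsf I^\beta g^j)_n$.
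> 4. During the next block, obtain $q_n$ from $\theta_n$ with the quantizer of Lemma 2. Over a spanning tree, agree on $\tilde o_n\in[-1,1]$ within $T^{-2}$ of $o_n$. Set $a_{n+1}=\max\{1,a_n+\tilde o_n\}$.
>
> A link falls silent when its budget is spent. A node that misses a message uses the zero model from then on.

**Assumption 1.** The kernels are continuous and satisfy $\kappa_p(x,x)=1$.

**Assumption 2.** The cost $\mathcal C(\cdot,y)$ is convex and $1$-Lipschitz for every $y$.

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\beta<\frac1\pi\arctan\sqrt{k'b/\ell}$. Algorithm 1 has rate $b$, and against every environment with leakage $\ell$,*

$$\max_i\mathbb E[R_i]=O\big(T^{1-\beta}\ln^3T\big).$$

The proof uses two lemmas. Lemma 1 bounds the angle between forward and backward fractional sums, and it will also drive the lower bound. Lemma 2 constructs the quantizer.

**Lemma 1.** *Let $|\beta|<1/2$, and let $g$ be a finitely supported sequence in a Euclidean space. Then $U=\mathsf I^\beta g$ and $V=\mathsf I_*^\beta g$ satisfy $\|U\|=\|V\|$ and*

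$$\langle U,V\rangle\ge\cos(\pi\beta)\|U\|^2,$$

$$\|V-\cos(\pi\beta)U\|=\|U-\cos(\pi\beta)V\|\le|\sin(\pi\beta)|\,\|U\|.$$

*Proof.* The two filters have frequency responses $H(\nu)=(1-e^{\mathrm i\nu})^{-\beta}$ and $\overline{H(\nu)}$. Since $1-e^{\mathrm i\nu}$ has nonnegative real part, $|\arg H|\le\pi|\beta|/2$. Hence $\operatorname{Re}H^2\ge\cos(\pi\beta)|H|^2$. Parseval's identity gives the first two claims, and expanding the squares gives the last. ∎

Fix the private randomness of the environment. The data are then determined by the answers to its questions, so they belong to a fixed list of at most $2^{\ell T}$ sequences. Let $\mathcal H_0$ be the finite-dimensional span of $\kappa(\cdot,x)$ over all points $x$ in this list.

A *codeword* is a centered Gaussian random function $\gamma$ with covariance $\kappa$, drawn from the shared coins. On the listed points, it acts as a standard Gaussian vector of $\mathcal H_0$. A node can evaluate $\langle\gamma,\sum_l\lambda_l\kappa(\cdot,x_l)\rangle=\sum_l\lambda_l\gamma(x_l)$ without knowing $\mathcal H_0$.

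**Lemma 2.** *Let Node $j$ hold $\theta^j\in\mathcal H_0$ with $\|\theta^j\|\le T$, where $\theta^j=0$ at nodes that never receive samples. Let $\theta=\sum_j\theta^j$. In $O(J)$ rounds, all nodes can obtain the same function*

$$q=\theta+\sigma\xi+\varepsilon,$$

*where $\xi$ is standard Gaussian in $\mathcal H_0$ and independent of the past. With conditional probability $1-O(T^{-2})$,*

$$\|\varepsilon\|=O\big(\|\theta\|/\ln T+\sigma\ln T\big),\qquad|\langle\xi,\theta\rangle|\le\|\theta\|\ln T,\tag{3}$$

*and the number of bits on each directed link is at most*

$$(1+o(1))\frac{\|\theta\|^2}{2k'\sigma^2\ln2}+O(\ln^4T).\tag{4}$$

*Proof.* By Edmonds' theorem [16], a $k$-edge-connected graph, with each edge taken in both directions, has $k$ arc-disjoint spanning trees directed away from any given root. Reversing them gives $k$ arc-disjoint trees directed toward the root. We split the traffic evenly among the trees.

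Let $e=\theta/\|\theta\|$, or any unit vector if $\theta=0$. In both constructions below, the component of $q/\sigma$ orthogonal to $e$ is standard Gaussian. We define $\xi$ by adding to it an auxiliary $\mathcal N(0,1)$ component along $e$. This component is at most $\ln T$ in absolute value with the required probability. For (3), it then suffices to bound $|\langle q,e\rangle-\|\theta\||$.

*One source.* The source is the root. It broadcasts the index of the first fresh codeword with

$$0\le\langle\gamma,e\rangle-\|\theta\|/\sigma\le1,$$

and the nodes set $q=\sigma\gamma$. (If $\theta=0$, it takes the first codeword.) The selection ignores the component orthogonal to $e$, and (3) follows.

Each codeword qualifies with probability at least $p=(2\pi)^{-1/2}\exp(-(\|\theta\|/\sigma+1)^2/2)$. By Markov's inequality, the index is at most $T^2/p$ with probability $1-T^{-2}$. Taking its binary logarithm and dividing by $k$ gives (4).

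*Many sources.* First, the nodes add their values $\langle\gamma,\theta^j\rangle$ for $O(\ln^3T)$ fresh codewords, using $O(\ln T)$ bits per value. By the chi-square tail bound, with probability $1-O(T^{-2})$ they obtain a common estimate $\lambda>0$ satisfying

$$\big|\lambda-\|\theta\|\big|\le\|\theta\|/\ln T+\sigma/T.$$

Next, they use modular quantization, as in [17], with $m$ fresh codewords $\gamma_l$. Node $j$ quantizes $\langle\gamma_l,\theta^j\rangle/\lambda$ modulo $2\pi$, with $4J$ uniform levels and subtractive dither. The indices are added modulo $4J$ on their way to the root.

The root thus learns $\varrho Z_l+\nu_l$ modulo $2\pi$, where $\varrho=\|\theta\|/\lambda$ and $Z_l=\langle\gamma_l,e\rangle$. The errors $\nu_l$ are i.i.d. with a known symmetric law on $[-\pi/4,\pi/4]$, and they are independent of the codewords. The root broadcasts $\chi_l=\operatorname{sign}\sin(\varrho Z_l+\nu_l)$, and the nodes set

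$$q=\frac{\sigma}{\sqrt m}\sum_{l=1}^m\chi_l\gamma_l.$$

The signs are independent of the components orthogonal to $e$, as required. By the Fourier series of the square wave,

$$\psi(\varrho):=\mathbb E[\chi_lZ_l]=\frac{4\varrho}{\pi}\sum_{n=1,3,5,\dots}e^{-n^2\varrho^2/2}\,\mathbb E[\cos(n\nu_l)].$$

This function is smooth near $1$, and $\psi(1)\ge\frac4\pi(e^{-1/2}/\sqrt2-0.012)>1/2$. Choose $m=\lceil(\lambda/(\sigma\psi(1)))^2\rceil$. Sub-Gaussian concentration gives $\langle q,e\rangle=\sigma\sqrt m\,\psi(\varrho)+O(\sigma\ln T)$ with the required probability.

If $\|\theta\|\ge\sigma$, then $\varrho=1+O(1/\ln T)$ and (3) follows. Otherwise $m=O(1)$, and (3) is immediate. The second stage uses at most $(m/k+1)\log_2(16J)$ bits per directed link. Since $m\le4\lambda^2/\sigma^2+1$, we obtain (4). ∎

*Proof of Theorem 1.* We analyze the algorithm without its budget cap, and show that the cap is not reached on an event of probability $1-O(1/T)$. Outside this event $R_i\le2JT$, which adds $O(1)$ to the expectation. For the analysis, we let the quantizer run for the last blocks as well.

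**Step 1: clipping.** Step 2 of the algorithm ensures that

$$\mathcal C(f_n(x),y)-\mathcal C(u,y)\le r\,(f_n(x)-u)\qquad\text{for all }u\in[-1,1].$$

Indeed, a subgradient is discarded only if $f_n(x)$ minimizes the cost over $[-1,1]$. Every $f\in\mathcal B$ takes values in $[-1,1]$, and $\sum_no_n\le a_{N+1}$. Therefore,

$$R_i\le J\tau\Big(a_{N+1}+\sqrt P\,\Big\|\sum_{n\le N}g_n\Big\|\Big).\tag{5}$$

The same step ensures $r\,z_n(x)\ge rf_n(x)$, so

$$\langle h_n,g_n\rangle\le-a_{n-1}o_n\le-a_n\tilde o_n+2.$$

Also, $a_{n+1}^2\le a_n^2+2a_n\tilde o_n+2$. Summing gives, for every $n\le N$,

$$\sum_{l\le n}\langle h_l,g_l\rangle+\tfrac12a_{n+1}^2\le4N.\tag{6}$$

**Step 2: decomposition.** Assume (3) and (4) for all blocks. Fix $n$, set $g_l=0$ outside $1\le l\le n$, and let $U=\mathsf I^\beta g$ and $V=\mathsf I_*^\beta g$. Write $L_n=\|U\|$, and suppose that

$$L_n\le\sqrt{\mathcal E}+\|c^\beta\|.\tag{7}$$

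We have $U_l=\theta_l$ for $1\le l\le n$. Put $V'_l=V_l-g_l-\beta g_{l+1}$. Since $\|g_l\|\le1$, we have $\|V-V'\|\le2\sqrt N$.

Define $w_l=V'_l-\cos(\pi\beta)\theta_l$. Exchanging the order of summation, with all sums over $1\le l\le n$,

$$\begin{aligned}\sum\langle h_l,g_l\rangle=\sum\langle q_l,V'_l\rangle={}&\langle U,V\rangle+\sigma\sum\langle\xi_l,w_l\rangle\\&+\sum\langle\theta_l,V'_l-V_l\rangle+\sum\langle\varepsilon_l,V'_l\rangle+\sigma\cos(\pi\beta)\sum\langle\xi_l,\theta_l\rangle.\end{aligned}\tag{8}$$

Here we used that $U$ vanishes before time $1$ and $V$ vanishes after time $n$. By (2), both $\sqrt N$ and $\sigma\sqrt N\ln T$ are $o(\sqrt{\mathcal E})$. Thus (3), (7) and the Cauchy–Schwarz inequality make the second line of (8) $o(\mathcal E)$. Moreover, Lemma 1 gives

$$\|w\|\le\rho:=\sin(\pi\beta)\big(\sqrt{\mathcal E}+\|c^\beta\|\big)+2\sqrt N.$$

**Step 3: the effect of leakage.** Fix $n$ and one data sequence from the list. Then $w$ is a linear combination of at most $NJ\tau$ fixed vectors, one per sample. Each has norm at most $2\|c^\beta\|/(J\tau)$, and the coefficients are the values $r\in[-1,1]$.

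Let $\mathcal K$ be the set of all such combinations with norm at most $\rho$. The vector $\xi=(\xi_1,\dots,\xi_n)$ is standard Gaussian. The function $\sup_{w\in\mathcal K}|\langle\xi,w\rangle|$ is $\rho$-Lipschitz in $\xi$, and its mean is at most $2\|c^\beta\|N$ by the triangle inequality. By Gaussian concentration, it exceeds

$$2\|c^\beta\|N+\rho\sqrt{2(\ell T\ln2+2\ln T)}$$

with probability at most $2^{-\ell T}T^{-2}$.

Take a union bound over the list and over $n$, and substitute in (8). By (2) and Lemma 1, with probability $1-O(1/T)$, every $n$ that satisfies (7) also satisfies

$$\sum_{l\le n}\langle h_l,g_l\rangle\ge\cos(\pi\beta)L_n^2-\Big(\sin(\pi\beta)\sqrt{\ell/\mu}+o(1)\Big)\mathcal E.\tag{9}$$

**Step 4: conclusion.** Suppose that $L_n^2>\mathcal E$ for some $n$, and take the first such $n$. It satisfies (7), because $L_n\le L_{n-1}+\|c^\beta\|$. Our choice of $\mu$ gives $\cos(\pi\beta)>\sin(\pi\beta)\sqrt{\ell/\mu}$. The right side of (9) is then $\Omega(N\ln T)$, which contradicts (6).

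Hence $\sum_n\|\theta_n\|^2\le L_N^2\le\mathcal E$. By (4), each link carries at most

$$(1+o(1))\mu T/k'+O(N\ln^4T)<bT$$

bits, including those for $\tilde o_n$. So the cap is not reached.

Equations (6) and (9) at $n=N$ give $a_{N+1}=O(\sqrt{\mathcal E})$. Finally,

$$\Big\|\sum_{n\le N}g_n\Big\|=\big\|(\mathsf I^{1-\beta}\theta)_N\big\|\le\Big(\sum_{l<N}(c_l^{1-\beta})^2\Big)^{1/2}\sqrt{\mathcal E}=O\big(N^{1-\beta}\sqrt{\ln T}\big).$$

Inserting these bounds into (5) proves the theorem. ∎

## IV. A matching lower bound

**Theorem 2.** *Let one of the kernels be Gaussian, let $\mathcal C(u,y)=\ln(1+e^{-yu})$ with $y=\pm1$, and let $d\ge T\ln T$. Fix any source node, and let $\frac1\pi\arctan\sqrt{kb/\ell}<\beta<\frac12$. For every algorithm of rate $b$, there is an environment with leakage $\ell$, which gives samples only to the source, such that*

$$\max_i\mathbb E[R_i]=\Omega\big(T^{1-\beta}/\ln^2T\big).$$

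*The implied constant does not depend on the algorithm.*

The environment will generate samples with long-range correlation, which benefits the best fixed function. It will then cancel everything that the messages reveal about future samples. Two known facts are needed. Lemma 3 represents an arbitrary message as a drift, and Lemma 4 converts relative entropy into questions. Entropies are in nats, and filtrations have their usual augmentations.

**Lemma 3** (initial enlargement; see [18]). *Let $W$ be a vector Brownian motion in a filtration $(\mathcal F_s)_{0\le s\le1}$, and let $M$ take finitely many values. There is a process $u$, progressive for $\mathcal G_s=\mathcal F_s\vee\sigma(M)$, such that $W-\int_0^\cdot u\,ds$ is a $\mathcal G$-Brownian motion and*

$$\mathbb E[u(s)\mid\mathcal F_s]=0\ \text{ for a.e. }s,\qquad\frac12\,\mathbb E\int_0^1\|u\|^2ds\le H(M\mid\mathcal F_0).$$

*Proof.* Let $p^m_s=\mathbb P(M=m\mid\mathcal F_s)$, and let $\int a^m ds$ be its quadratic covariation with $W$. Girsanov's theorem under $\mathbb P(\cdot\mid M=m)$ gives the first claim with $u=a^M/p^M$.

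Since $a^m$ vanishes once $p^m$ reaches zero, the conditional mean of $u$ is $\sum_ma^m$. This is zero because $\sum_mp^m=1$. Itô's formula for the convex function $p\ln p$ gives

$$\mathbb E[p_1^m\ln p_1^m-p_0^m\ln p_0^m]\ge\frac12\,\mathbb E\int_0^1\frac{\|a^m\|^2}{p^m}\,ds.$$

Summing over $m$ gives the last claim. ∎

**Lemma 4** ([19, proof of Theorem 1]). *Let $Z_1,Z_2,\dots$ be i.i.d. with law $\Pi$ on a Polish space, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. For $\Pi'\ll\Pi$, let $K$ minimize $t_K/\frac{d\Pi'}{d\Pi}(Z_K)$. Then $Z_K$ has law $\Pi'$, and*

$$\mathbb E[\log_2K]\le D_{\mathrm{KL}}(\Pi'\|\Pi)/\ln2+2.$$

*Proof of Theorem 2.* By rescaling, take the Gaussian kernel to be $e^{-\|x-x'\|^2/2}$. Put $\alpha=1/2-\beta$, so that

$$kb\tan^2(\pi\alpha)<\ell.\tag{10}$$

Only the first $N=\lfloor T/\ln^2T\rfloor$ rounds will have samples. Take a cut with $k$ edges and a node $i$ on the side without the source. Its model $f_t^i$ is determined by $\omega_{<t}$ and the strings that entered its side before round $t$.

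**Step 1: cancelling a shift.** Given $u=(u_1,\dots,u_n)$ with entries in $\mathbb R^d$, let $g$ equal $\mathsf I^\alpha u$ on $\{1,\dots,n\}$ and zero elsewhere. Define $\bar u=\mathsf I^{-\alpha}g$, which is linear in $u$. By causality,

$$\bar u_t=u_t\quad(1\le t\le n),\qquad(\mathsf I^\alpha\bar u)_t=0\quad(t>n).\tag{11}$$

The sequence $\mathsf I_*^{-\alpha}g$ vanishes after time $n$. Lemma 1 therefore gives

$$\sum_{t>n}\|\bar u_t\|^2\le\|\bar u-\cos(\pi\alpha)\mathsf I_*^{-\alpha}g\|^2\le\sin^2(\pi\alpha)\|\bar u\|^2.$$

Rearranging,

$$\sum_{t>n}\|\bar u_t\|^2\le\tan^2(\pi\alpha)\,\|u\|^2.\tag{12}$$

**Step 2: an environment that sees all past coins.** We use an auxiliary time $s\in[0,1]$. Inductively, round $n$ defines a process $u^n(s)\in(\mathbb R^d)^n$, with extension $\bar u^n(s)$ as in Step 1.

In round $t$, draw a fresh Brownian motion $B_t$ in $\mathbb R^d$ and a uniform sign $y_t$. Set

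$$v_t=\sum_{n<t}\bar u_t^n,\qquad\zeta_t(s)=B_t(s)+\int_0^sv_t,\qquad x_t=\frac{y_t}{\sqrt d}\sum_{l\le t}c^\alpha_{t-l}\,\zeta_l(1).$$

Deliver $(x_t,y_t)$ to the source if $y_tf_t^i(x_t)\le0$, and deliver nothing otherwise. Let $M_t$ consist of this delivery bit and the strings that enter the side of Node $i$ in round $t$. Starting from $\mathcal G_s^0=\sigma(\omega_0)$, define

$$\mathcal F_s^t=\mathcal G_s^{t-1}\vee\sigma\big(y_t,\omega_t,B_t|_{[0,s]}\big),\qquad\mathcal G_s^t=\mathcal F_s^t\vee\sigma(M_t).$$

The induction hypothesis is that the process $W^t$ with components

$$W_l^t(s)=\zeta_l(s)-\int_0^s\sum_{n<t}\bar u_l^n,\qquad1\le l\le t,\tag{13}$$

is an $\mathcal F^t$-Brownian motion in $\mathbb R^{td}$. This is clear for $t=1$. Given it for $t$, let $u^t$ be the drift that Lemma 3 associates with $W^t$ and $M_t$.

By (11), the first $t$ components of $W^{t+1}$ equal $W^t-\int u^t$, which is a $\mathcal G^t$-Brownian motion. The last component is $B_{t+1}$. Since $B_{t+1}$, $y_{t+1}$ and $\omega_{t+1}$ are fresh, the hypothesis holds for $t+1$.

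**Step 3: Node $i$ cannot predict.** By (11), all the drifts in (13) cancel in $x_t$:

$$x_t=\frac{y_t}{\sqrt d}\sum_{l\le t}c^\alpha_{t-l}\,W_l^t(1).$$

The sum is a centered Gaussian vector independent of $\mathcal F_0^t$. Consequently, given $\mathcal G_0^{t-1}$, the label $y_t$ is uniform and independent of $x_t$.

Both $f_t^i$ and the earlier delivery bits are $\mathcal G_0^{t-1}$-measurable. So each sample is delivered with conditional probability at least $1/2$. With probability $1-o(1)$, at least $N/3$ samples are delivered.

**Step 4: few questions suffice.** For $n<n'$, the variable $\bar u^n(s)$ is $\mathcal F_s^{n'}$-measurable, while $\bar u^{n'}(s)$ has zero mean given $\mathcal F_s^{n'}$. The summands of $v_t$ are thus orthogonal. By (12) and Lemma 3,

$$\begin{aligned}\frac12\sum_{t\le N}\mathbb E\int_0^1\|v_t\|^2&=\frac12\sum_{n}\sum_{n<t\le N}\mathbb E\int_0^1\|\bar u_t^n\|^2\\&\le\tan^2(\pi\alpha)\sum_{n\le N}H(M_n\mid M_{<n})\\&\le\tan^2(\pi\alpha)\,kbT\ln2+o(T).\end{aligned}\tag{14}$$

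The last step counts transcripts. They contain at most $kbT$ message bits, $kN$ string lengths and $N$ delivery bits.

By induction, $v_t$ is a function of $(\omega_{<t},y_{<t},\zeta_{<t})$. Given these, the law of $\zeta_t$ is a shifted Wiener measure. Its relative entropy with respect to Wiener measure is $\frac12\int_0^1\|v_t\|^2$, by the Cameron–Martin theorem.

The real environment privately draws a fresh list of Brownian paths and a Poisson process in each round. It asks for the index $K_t$ that Lemma 4 selects for the shifted measure, and takes the corresponding path as $\zeta_t$. This is a legal sequence of questions about $\omega_{<t}$, since the environment knows everything else on which $K_t$ depends. One more question gives the delivery bit. The joint law of Step 2 is reproduced exactly.

With the Elias delta code, learning $K_t$ takes $\log_2K_t+O(\log(2+\log K_t))$ questions. By Lemma 4, (14) and Jensen's inequality, the expected total number of questions is at most

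$$kbT\tan^2(\pi\alpha)+o(T).$$

By (10) and Markov's inequality, $\ell T$ questions suffice with probability at least some constant $p_0>0$. If the questions run out, the environment delivers no further samples.

**Step 5: a fixed function predicts well.** On every delivered sample, Node $i$ pays at least $\ln2$, which is the cost of the zero function. Hence $R_i\ge0$ always.

Let $Z$ be the $N\times d$ matrix with rows $\zeta_t(1)/\sqrt d$. It is a normalized Gaussian matrix plus a perturbation. By (14), the expected squared Frobenius norm of the perturbation is $O(T/d)=o(1)$. Since $N/d\to0$, all $N$ singular values of $Z$ lie in $[1/2,2]$ with probability $1-o(1)$.

With probability at least $p_0-o(1)$, this event holds, at least $N/3$ samples are delivered, and the questions do not run out. Assume all three.

Let $A$ be the $N\times N$ matrix of $\mathsf I^\alpha$. The rows of $AZ$ are $y_tx_t$, so $\|x_t\|\le2\|c^\alpha\|$. Put $w_t=e^{-\|x_t\|^2/2}$ for delivered samples and $w_t=0$ otherwise, and let $S=Z^\top A^\top w$. Since $(A\mathbf 1)_t=\Theta(t^\alpha)$,

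$$\|S\|\ge\frac12\|A^\top w\|\ge\frac{w^\top A\mathbf 1}{2\sqrt N}=\Omega\big(N^{1/2+\alpha}\big).$$

Consider $f(x)=e^{-\|x\|^2/2}\,S^\top x/\|S\|$. It belongs to $\mathcal B$, because the Gaussian kernel has the feature map $e^{-\|x\|^2/2}(1,x,x^{\otimes2}/\sqrt{2!},\dots)$. Summing over delivered samples,

$$\sum y_tf(x_t)=\|S\|,\qquad\sum f(x_t)^2\le4\|A\|_{\mathrm{op}}^2\le4\Big(\sum_{l<N}c_l^\alpha\Big)^2=O(N^{2\alpha}).$$

Using $\ln(1+e^{-u})\le\ln2-u/2+u^2/8$ and $\alpha<1/2$, we conclude that

$$R_i\ge\|S\|/2-O(N^{2\alpha})=\Omega(N^{1-\beta}).$$

Taking expectations proves the theorem. ∎

## V. Discussion and conclusions

Letting $\beta$ approach the threshold from both sides gives the following statement.

**Corollary 1.** *With one data source, the minimax value of $\max_i\mathbb E[R_i]$, in the worst case over dimensions, kernels and costs satisfying Assumptions 1 and 2, is*

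$$T^{\,\frac12+\frac1\pi\arctan\sqrt{\ell/(kb)}\,+\,o(1)}.$$

*With data at every node, this remains a lower bound at rate $b$, and it is achievable at rate $8b\ln(16J)$.*

For one source, the critical rate for a regret exponent of $1/2+\epsilon$ is therefore exactly $b=(\ell/k)\cot^2(\pi\epsilon)$. In particular, once $\ell>0$, no constant rate extends the $O(\sqrt T)$ guarantee of [1] to a common model that competes with the full RKHS in every dimension.

Topology changes the exponent, and it does so through edge connectivity. For the three 20-node networks simulated in [1], with one source and $b=\ell$, the exponents are:

| Topology | $k$ | Regret exponent |
|---|---|---|
| Path | 1 | 0.750 |
| Ring | 2 | 0.696 |
| Complete | 19 | 0.572 |

The results have several limits. Both budgets are averages over the horizon, and we do not determine the exponent when both are enforced in every round. The lower bound uses high dimension and worst-case questions, so an environment that sees only predictions may be weaker. Algorithm 1 uses shared Gaussian codebooks, and we make no claim of computational efficiency. Finally, it remains open whether the factor $O(\log J)$ is necessary when all nodes receive data.
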